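\documentclass[journal]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\begin{document}

\title{\LARGE \bf A Short Decidability Proof for Supervisor Fortification Against Covert Actuator Attackers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work revisits supervisor fortification for finite state discrete-event systems. A fortified supervisor generates the same closed-loop language as a given supervisor, and no covert actuator attacker can cause damage under it. Tai, Lin and Su proved that its existence is decidable in a model where the attacker reads every control command and is detected exactly when an observable event outside the current command occurs. We give a short, self-contained proof of their theorem. It shows that a fortified supervisor exists if and only if the least permissive control equivalent supervisor withstands one fixed attacker, so that one subset construction and one reachability test suffice. In the same model, the proof removes the assumption that attackable events are observable to the attacker and lowers the time bound from triply to singly exponential. We also show that the problem is PSPACE-complete when the alphabet is part of the input.
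\end{abstract}

{\it Index terms}: Discrete-event systems, supervisor fortification, covert actuator attack, decidability

\section{Introduction}
\label{sec:intro}

When a cyber-physical system receives its control commands over a network, an intruder may alter them before they reach the actuators. If the resulting observations look legitimate, no alarm is raised, and protection has to come from the design of the supervisor. Supervisor fortification seeks this protection without changing normal operation. A vulnerable supervisor is to be replaced by one that produces the same behavior when there is no attack and that no covert attacker can defeat.

Zhu, Lin and Su \cite{ZLS19} introduced a version of this problem under the name of supervisor obfuscation, and searched for solutions of bounded size. Su \cite{Su20} proved decidability for a related problem with sensor attacks and no equivalence requirement. The closest work to ours is that of Tai, Lin and Su, who showed that the existence of a fortified supervisor against covert actuator attackers is decidable \cite[Theorem VI.4]{TLS24}. Their proof, an earlier version of which is in \cite{TLS22}, is the only one we know of. It encodes all control equivalent supervisors in one automaton, synthesizes a supremal attacker against that automaton, removes unsafe commands by a second synthesis, and then iterates synthesis until every remaining control state has a command. The resulting time bound is triply exponential. The proof assumes that the attacker observes every event it can attack, and removing this assumption is listed there as future work.

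The difficulty is that the question quantifies over infinitely many supervisors and, for each of them, over infinitely many attackers. We keep the model of \cite{TLS24} and show, in two steps, that each quantifier can be replaced by a single object. Firstly, among the control equivalent supervisors there is a least permissive one, and it stays least when unobservable events are forcibly enabled. Secondly, in this model the current command alone determines which events would expose the attacker, and the attacker reads that command. Hence the attacker that blocks just those events is the strongest covert attacker against every supervisor.

The tools are classical. Our least supervisor is the usual realization of the infimal prefix-closed, controllable and observable superlanguage \cite{RW90,KS98,Mas18}. Testing an infimal solution is the standard way to settle a control problem with a lower and an upper bound on the behavior \cite{LW88,RW90}; see also \cite{YL16}. Modeling enablement attacks by extra transitions in the supervisor follows \cite{CWKL18,LZS20}, and the self-loops that we use appear in \cite{LZS20}. For sensor attacks, \cite{Su20} already replaces the quantifier over attackers by a condition on strings. What we add is the observation that one attacker suffices in the model of \cite{TLS24}. This makes resilience monotone in the supervisor, so the classical test applies.

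The contributions, all within this model, are the following. Firstly, we prove the decidability theorem from the definitions, with no use of a supervisor synthesis algorithm or of any lemma of \cite{TLS24}, and we obtain a fortified supervisor whenever one exists. Secondly, the proof puts no condition on which plant events the attacker observes, and gives a singly exponential procedure. Thirdly, a separate short argument shows that the problem is PSPACE-complete when the alphabet is part of the input.

Section \ref{sec:prelim} fixes the notation, and Section \ref{sec:model} states the model and the problem. Section \ref{sec:idea} outlines the proof. Section \ref{sec:least} constructs the least supervisor, and Section \ref{sec:synthesis} proves the decidability result and determines the complexity. Section \ref{sec:conclusions} concludes. One small example accompanies the constructions.

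\section{Preliminaries}
\label{sec:prelim}

An automaton $G=(Q,\Sigma,\xi,q_0,Q_m)$ is finite and deterministic, with a partial transition function $\xi$ that is extended to strings and to sets of states as usual. The notation $\xi(q,\sigma)!$ says that the transition exists, and $En_G(q)$ is the set of events defined at $q$. The generated and marked languages are $L(G)$ and $L_m(G)$, and $\overline{L}$ is the prefix closure of $L$. If no marker states are specified, all states are marked. The parallel composition $G_1\|G_2$ synchronizes on shared events and interleaves the others. A state of it is marked when both components are.

The alphabet $\Sigma$ splits into controllable and uncontrollable events, $\Sigma_c$ and $\Sigma_{uc}$, and also into observable and unobservable events, $\Sigma_o$ and $\Sigma_{uo}$. The projection $P:\Sigma^*\to\Sigma_o^*$ erases the unobservable events. The set of control commands is $\Gamma=\{\gamma\subseteq\Sigma\mid\Sigma_{uc}\subseteq\gamma\}$. Commands also serve as event labels, distinct from those in $\Sigma$. Table \ref{tab:notations} lists the main symbols.

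\begin{table}[htbp]
\centering
\caption{Notations}
\label{tab:notations}
\begin{tabular}{ll}
\hline\hline
Notation & Meaning\\
\hline
$G$, $S$ & Plant and given supervisor\\
$T$ & An arbitrary supervisor\\
$K$ & Closed-loop language $L(G\|S)$\\
$\Sigma_{c,a}$, $\Sigma_{o,a}$ & Events the attacker can attack, can observe\\
$H$ & $\Sigma_{c,a}\cap\Sigma_{uo}$\\
$T^U$ & $T$ with the events in $U$ self-looped at every state\\
$S_*$ & Least control equivalent supervisor\\
$\mathcal{A}^*$ & Strongest covert attacker\\
\hline\hline
\end{tabular}
\end{table}

\section{Component Models and Problem Formulation}
\label{sec:model}

This section restates the model and the problem of \cite[Section III]{TLS24}. An attack constraint is a pair $(\Sigma_{o,a},\Sigma_{c,a})$, where $\Sigma_{o,a}\subseteq\Sigma$ contains the plant events that the attacker sees and $\Sigma_{c,a}\subseteq\Sigma_c$ contains those it can enable or disable. Our only change is that we do not require $\Sigma_{c,a}\subseteq\Sigma_{o,a}$.

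\subsection{Component models}

\subsubsection{Plant}
The plant is an automaton $G=(Q,\Sigma,\xi,q^{init},Q_d)$ whose marker states represent damage.

\subsubsection{Supervisor}
A supervisor is an automaton $T=(Q_t,\Sigma,\xi_t,q_t^{init})$ in which every uncontrollable event is defined at every state and every unobservable transition is a self-loop. The second condition implies that, for $s,v\in L(T)$,
\begin{equation}
\label{eq:same}
P(s)=P(v)\ \Rightarrow\ \xi_t(q_t^{init},s)=\xi_t(q_t^{init},v).
\end{equation}
At state $q$, the supervisor issues the command $\gamma_q=En_T(q)\in\Gamma$.

The bipartite supervisor under attack, $BT(T)^A$, has alphabet $\Sigma\cup\Gamma$. It has two states $q^{com}$ and $q$ for each $q\in Q_t$, and one more state $q^{detect}$. It starts at $(q_t^{init})^{com}$, and its transitions are, for each $q\in Q_t$:
\begin{enumerate}[1.]
\item $q^{com}\xrightarrow{\gamma_q}q$;
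\item $q\xrightarrow{\sigma}q$ for $\sigma\in(\gamma_q\cup\Sigma_{c,a})\cap\Sigma_{uo}$;
\item $q\xrightarrow{\sigma}(\xi_t(q,\sigma))^{com}$ for $\sigma\in\gamma_q\cap\Sigma_o$;
\item $q\xrightarrow{\sigma}q^{detect}$ for $\sigma\in\Sigma_o-\gamma_q$.
\end{enumerate}

\subsubsection{Command execution automaton}
Command execution under attack is described by the automaton $CE^A$ over $\Sigma\cup\Gamma$. It has an initial state $q_{ce}^{init}$ and, for each $\gamma\in\Gamma$, a state $q^\gamma$ and the transitions:
\begin{enumerate}[1.]
\item $q_{ce}^{init}\xrightarrow{\gamma}q^\gamma$;
\item $q^\gamma\xrightarrow{\sigma}q^\gamma$ for $\sigma\in(\gamma\cup\Sigma_{c,a})\cap\Sigma_{uo}$;
\item $q^\gamma\xrightarrow{\sigma}q_{ce}^{init}$ for $\sigma\in(\gamma\cup\Sigma_{c,a})\cap\Sigma_o$.
\end{enumerate}

\subsubsection{Actuator attacker}
An attacker is an automaton $\mathcal{A}$ over $\Sigma\cup\Gamma$ with two properties:
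\begin{itemize}
\item every event outside $\Sigma_{c,a}$ is defined at every state;
\item every transition whose label is outside $\Sigma_{o,a}\cup\Gamma$ is a self-loop.
\end{itemize}
In particular, an attacker may change state on any command.

\subsection{Problem formulation}

Under supervisor $T$ and attacker $\mathcal{A}$, the closed-loop system is
\[
CLS(T,\mathcal{A})=G\|CE^A\|BT(T)^A\|\mathcal{A}.
\]
Its marker states are those whose plant component lies in $Q_d$.

\textbf{Definition III.1 (Covertness):} $\mathcal{A}$ is covert against $T$ if no reachable state of $CLS(T,\mathcal{A})$ has $q^{detect}$ as a component.

\textbf{Definition III.2 (Resilience):} $T$ is resilient if $L_m(CLS(T,\mathcal{A}))=\varnothing$ for every attacker $\mathcal{A}$ that is covert against $T$.

\textbf{Definition III.3 (Control equivalence):} $T$ is control equivalent to a supervisor $S$ if $L(G\|T)=L(G\|S)$.

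\textbf{Definition III.4 (Fortification):} A fortified supervisor for $S$ is a resilient supervisor that is control equivalent to $S$.

\textbf{Problem 1:} The input is a plant $G$, an attack constraint, and a non-resilient supervisor $S$ with state set $Q_s$. Decide whether $S$ has a fortified supervisor.

\textbf{Example III.1} Let $\Sigma=\{a,c,d,e\}$, $\Sigma_{uc}=\{c\}$, $\Sigma_{uo}=\{e\}$ and $\Sigma_{c,a}=\Sigma_{o,a}=\{d,e\}$. The plant starts at $0$, has $Q_d=\{5\}$, and consists of the two paths
\[
0\xrightarrow{a}1\xrightarrow{d}2,\qquad
0\xrightarrow{e}3\xrightarrow{c}4\xrightarrow{d}5.
\]
Let $S$ have a single state, with command $\{a,c,d\}$. Then $L(G\|S)=\overline{\{ad\}}$. An attacker that enables $e$ makes the damaging string $ecd$ possible. It is never detected, since the command contains every observable event. So $S$ is not resilient.

\section{Main Idea of the Proof}
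\label{sec:idea}

A covert attacker can enable the attackable events that the supervisor does not observe, and it can add nothing else to a command. Its effect on $T$ is therefore captured by adding self-loops to $T$ (Section \ref{subsec:attacker}). The fewer events $T$ enables, the fewer strings are possible after this addition. The best candidate is thus the supervisor that enables only what controllability and control equivalence force it to enable (Section \ref{sec:least}). It remains to test that one candidate (Section \ref{subsec:decision}).

\section{Least Supervisor Construction}
\label{sec:least}

In this section, we build the candidate. Let $X=Q\times Q_s$, $\eta$ and $x_0$ be the state set, transition function and initial state of $G\|S$, and let $K=L(G\|S)$. For $Y\subseteq X$, let $UR(Y)$ be the set of states of $G\|S$ reachable from $Y$ by strings in $\Sigma_{uo}^*$. Define
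\[
S_*=(2^X,\Sigma,\xi_*,UR(\{x_0\})),
\]
where $\xi_*(Y,\sigma)$ is defined iff $\sigma\in\Sigma_{uc}$ or $\eta(x,\sigma)!$ for some $x\in Y$, and in that case
\[
\xi_*(Y,\sigma)=
\begin{cases}
UR(\eta(Y,\sigma)) & \text{if }\sigma\in\Sigma_o,\\
Y & \text{if }\sigma\in\Sigma_{uo}.
\end{cases}
\]
By construction, $S_*$ is a supervisor. It is the observer of $G\|S$, completed on the uncontrollable events. The empty set is one of its states, and the command there is $\Sigma_{uc}$.

For a supervisor $T$ and a set $U\subseteq\Sigma_{uo}$, let $T^U$ be obtained from $T$ by adding, at every state, a self-loop for each event in $U$ not yet defined there. Then $T^U$ is again a supervisor, $L(T)\subseteq L(T^U)$, and $T^\varnothing=T$.

\textbf{Proposition V.1:} Given $G$ and $S$, the following hold.
\begin{enumerate}[1)]
\item $L(S_*^U)\subseteq L(T^U)$ for every $U\subseteq\Sigma_{uo}$ and every supervisor $T$ that is control equivalent to $S$.
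\item $S_*$ is control equivalent to $S$.
\end{enumerate}

\emph{Proof:} See Appendix \ref{app:least}. \hfill $\blacksquare$

\textbf{Example V.1} In Example III.1, identify $X$ with $Q$. The reachable states of $S_*$ are $\{0\}$, $\{1\}$, $\{2\}$ and $\varnothing$. The transitions are $\{0\}\xrightarrow{a}\{1\}\xrightarrow{d}\{2\}$ and a transition labelled $c$ from each of the four states to $\varnothing$.

\section{Synthesis of a Fortified Supervisor}
\label{sec:synthesis}

In this section, we remove the quantifier over attackers and then solve Problem 1.

\subsection{Strongest covert attacker}
\label{subsec:attacker}

For $\gamma\in\Gamma$, let
\[
H=\Sigma_{c,a}\cap\Sigma_{uo},\qquad
D(\gamma)=(\Sigma_{c,a}\cap\Sigma_o)-\gamma.
\]
The attacker can enable the events in $H$ unnoticed, whereas an occurrence of an event in $D(\gamma)$ under command $\gamma$ exposes it. Let $\mathcal{A}^*$ be the automaton with state set $\Gamma$, initial state $\Sigma$, and transitions:
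\begin{enumerate}[1.]
\item $\gamma\xrightarrow{\gamma'}\gamma'$ for all $\gamma,\gamma'\in\Gamma$;
\item $\gamma\xrightarrow{\sigma}\gamma$ for all $\gamma\in\Gamma$ and $\sigma\in\Sigma-D(\gamma)$.
\end{enumerate}
It stores the latest command $\gamma$ and blocks exactly $D(\gamma)$. Since $D(\gamma)\subseteq\Sigma_{c,a}$ and only commands change its state, $\mathcal{A}^*$ is an attacker whatever $\Sigma_{o,a}$ is. It is covert against every supervisor and permits every undetected run, which gives the following criterion.

\textbf{Proposition VI.1:} A supervisor $T$ is resilient iff $L_m(G)\cap L(T^H)=\varnothing$.

\emph{Proof:} See Appendix \ref{app:attacker}. \hfill $\blacksquare$

\subsection{Decision procedure}
\label{subsec:decision}

\textbf{Theorem VI.1:} For every instance of Problem 1, a fortified supervisor for $S$ exists iff
\begin{equation}
\label{eq:test}
L_m(G)\cap L(S_*^H)=\varnothing,
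\end{equation}
and in that case $S_*$ is one. Consequently, Problem 1 is decidable.

\emph{Proof:} Let $T$ be a fortified supervisor for $S$. Proposition V.1 gives $L(S_*^H)\subseteq L(T^H)$, and Proposition VI.1 gives $L_m(G)\cap L(T^H)=\varnothing$. Hence (\ref{eq:test}) holds. Conversely, if (\ref{eq:test}) holds, then $S_*$ is resilient by Proposition VI.1 and control equivalent to $S$ by Proposition V.1. Finally, (\ref{eq:test}) says that no marker state is reachable in the finite automaton $G\|S_*^H$, which can be constructed from the input. \hfill $\blacksquare$

\textbf{Example VI.1} In the running example, $H=\{e\}$ and $L(G\|S_*^H)=\overline{\{ad,ec\}}$. State $5$ is not reached, so $S_*$ is fortified. After $ec$, the command is $\{c\}$, and an occurrence of $d$ would reveal the attack. If state $4$ were also a damage state, (\ref{eq:test}) would fail and $S$ would have no fortified supervisor.

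\textbf{Remark VI.1:} The set $\Sigma_{o,a}$ does not occur in (\ref{eq:test}). Thus the answer to Problem 1 does not depend on which plant events the attacker observes.

We turn to the cost of the test. By (\ref{eq:same}) applied to $S$, all pairs in a reachable state of $S_*$ have the same second component. So $S_*$ has at most $|Q_s|2^{|Q|}$ reachable states, and $G\|S_*^H$ has at most $|Q||Q_s|2^{|Q|}$. Both are built and searched in time $2^{|Q|}$ times a polynomial in $|Q|$, $|Q_s|$ and $|\Sigma|$. Neither $\Gamma$ nor $\mathcal{A}^*$ has to be constructed. The next result, which is not needed for decidability, gives the exact complexity class.

\textbf{Theorem VI.2:} With the alphabet as part of the input, Problem 1 is PSPACE-complete. It is PSPACE-hard even if $S$ has one state and $\Sigma_{c,a}=\Sigma_{o,a}$ has one element.

\emph{Proof:} See Appendix \ref{app:pspace}. \hfill $\blacksquare$

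\emph{Discussion:} The same candidate works against actuator attackers that need not be covert. The attacker that blocks nothing is then the strongest. By the description of $C$ in Appendix \ref{app:attacker}, it reaches damage under $T$ iff $L_m(G)$ meets $L(T^H)\cup L(T^H)\Sigma_{c,a}$. Among the control equivalent supervisors, this language is again least for $S_*$.

Proposition VI.1 does rely on two features of the model: commands are visible to the attacker, and covertness depends only on the commands and the events that follow them. It is not claimed for the setting of \cite{ZLS19,LZS20}, where a monitor compares observations with $P(K)$ and detection is acceptable once damage is done. We also do not treat the extension to worst-case sensor-actuator attacks sketched in \cite{TLS24}. The automaton of all fortified supervisors, through which the proof in \cite{TLS24} passes, is not needed and is not constructed here.

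\section{Conclusions}
\label{sec:conclusions}

In the model of Tai, Lin and Su, the existence of a fortified supervisor is decided by testing one supervisor against one attacker. This gives a short proof of their theorem, without the assumption $\Sigma_{c,a}\subseteq\Sigma_{o,a}$ and with a singly exponential procedure. A natural next question is how much of the argument survives when commands are hidden from the attacker or sensor readings can be altered covertly.

\appendices

\section{Proof of Proposition V.1}
\label{app:least}

For $w\in\Sigma_o^*$, let $E(w)=\{\eta(x_0,v)\mid v\in K,\ P(v)=w\}$, which may be empty. We have $E(\varepsilon)=UR(\{x_0\})$ and $E(w\sigma)=UR(\eta(E(w),\sigma))$ for $\sigma\in\Sigma_o$. Since unobservable transitions of $S_*^U$ are self-loops, each $s\in L(S_*^U)$ leads $S_*^U$ to the state $E(P(s))$. Hence, for $s\in L(S_*^U)$ and $\sigma\in\Sigma$,
\begin{equation}
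\label{eq:step}
\begin{aligned}
s\sigma\in L(S_*^U)\iff{}&\sigma\in\Sigma_{uc}\cup U\ \text{ or}\\
&(\exists v)\ P(v)=P(s)\wedge v\sigma\in K.
\end{aligned}
\end{equation}

1) We use induction on the length of strings. Both languages contain $\varepsilon$. Let $s\sigma\in L(S_*^U)$ and $s\in L(T^U)$. If $\sigma\in\Sigma_{uc}\cup U$, then $\sigma$ is defined at every state of $T^U$. Otherwise, (\ref{eq:step}) gives $v$ with $P(v)=P(s)$ and $v\sigma\in K\subseteq L(T)\subseteq L(T^U)$. By (\ref{eq:same}), $s$ and $v$ lead $T^U$ to the same state, so $\sigma$ is defined there. In both cases, $s\sigma\in L(T^U)$.

2) Take $U=\varnothing$. As $K$ is prefix-closed, induction with $v=s$ in (\ref{eq:step}) gives $K\subseteq L(S_*)$. Part 1) with $T=S$ gives $L(S_*)\subseteq L(S)$. Therefore $K\subseteq L(G)\cap L(S_*)\subseteq L(G)\cap L(S)=K$. \hfill $\blacksquare$

\section{Proof of Proposition VI.1}
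\label{app:attacker}

Let $C=CE^A\|BT(T)^A$. Along any run of $C$, the component $CE^A$ is at $q^{\gamma_q}$ when $BT(T)^A$ is at $q\in Q_t$, and at $q_{ce}^{init}$ otherwise. Indeed, this holds initially and each of the four kinds of transition of $BT(T)^A$ preserves it. Now $CE^A$ permits every command at $q_{ce}^{init}$, and exactly the events in $\gamma_q\cup\Sigma_{c,a}$ at $q^{\gamma_q}$. So, on reachable states, $C$ is just $BT(T)^A$ with Case 4 restricted to $\sigma\in D(\gamma_q)$.

Let $C^-$ be $C$ with $q^{detect}$ deleted, which leaves Cases 1--3. The only transition out of $q^{com}$ is the command leading to $q$, and contracting these transitions turns Cases 2 and 3 into exactly the transitions of $T^H$. Thus erasing commands maps $L(C^-)$ onto $L(T^H)$. Since commands do not move $G$,
\begin{equation}
\label{eq:erase}
L_m(G\|C^-)=\varnothing\iff L_m(G)\cap L(T^H)=\varnothing.
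\end{equation}

If $\mathcal{A}$ is covert against $T$, no run of $G\|C\|\mathcal{A}$ enters $q^{detect}$. Hence $L_m(CLS(T,\mathcal{A}))\subseteq L_m(G\|C^-)$.

Now consider $\mathcal{A}^*$, which never blocks a command. Whenever $C$ is at $q\in Q_t$, the latest command is $\gamma_q$, so $\mathcal{A}^*$ blocks exactly $D(\gamma_q)$. These are precisely the events that take $C$ from $q$ to $q^{detect}$. Hence $\mathcal{A}^*$ is covert against $T$, and $L_m(CLS(T,\mathcal{A}^*))=L_m(G\|C^-)$.

It follows that $T$ is resilient iff $L_m(G\|C^-)=\varnothing$, and (\ref{eq:erase}) finishes the proof. \hfill $\blacksquare$

\section{Proof of Theorem VI.2}
\label{app:pspace}

We use two published results. Nondeterministic and deterministic polynomial space coincide \cite{Sav70}. Also, given complete deterministic automata $F_1,\dots,F_n$, $n\geq1$, over a common alphabet $\Delta$, it is PSPACE-complete to decide whether $\bigcap_i L_m(F_i)=\varnothing$ \cite{Koz77}.

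(Membership) A state of $G\|S_*^H$ is a pair in $Q\times2^X$. It has polynomial size, and its successors are computable in polynomial time. A path to a marker state can therefore be guessed step by step in polynomial space. So the negation of (\ref{eq:test}), and hence (\ref{eq:test}) itself, is decidable in PSPACE.

(Hardness) Given $F_1,\dots,F_n$, form $\Sigma$ by adding new events $e,u_1,\dots,u_n,c_1,\dots,c_n$ to $\Delta$. Set $\Sigma_o=\Delta$, $\Sigma_c=\{e,c_1,\dots,c_n\}$ and $\Sigma_{c,a}=\Sigma_{o,a}=\{e\}$, so that $H=\{e\}$. The plant consists of disjoint copies of the $F_i$, new states $q^{init},r_0,\dots,r_n$, and these further transitions:
\begin{enumerate}[1.]
\item $u_i$ leads from $q^{init}$ to the initial state of $F_i$;
\item $c_i$ is a self-loop at each marker state of $F_i$;
\item $e$ leads from $q^{init}$ to $r_0$, and every event of $\Delta$ is a self-loop at $r_0$;
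\item $c_i$ leads from $r_{i-1}$ to $r_i$.
\end{enumerate}
Let $Q_d=\{r_n\}$, so that $L_m(G)=e\Delta^*c_1\cdots c_n$. Let $S$ have one state, with command $\Sigma-\{e\}$. Since $L(S^H)=\Sigma^*$, Proposition VI.1 shows that $S$ is not resilient. We have thus built an instance of Problem 1 in polynomial time.

In the reachable part of $G\|S$, the event $c_i$ is defined only at marker states of $F_i$. A string $v\in K$ that ends in the copy of $F_i$ begins with $u_i$ and ends at the state that $F_i$ reaches on $P(v)$. So, for $w\in\Delta^*$, the existence of $v$ with $P(v)=w$ and $vc_i\in K$ implies $w\in L_m(F_i)$. The converse holds with $v=u_iw$.

Now apply (\ref{eq:step}) with $U=H$. Every string $ew$ with $w\in\Delta^*$ lies in $L(S_*^H)$, because $\Delta\subseteq\Sigma_{uc}$. Moreover, $c_i\notin\Sigma_{uc}\cup H$ and $P(ewc_1\cdots c_{i-1})=w$. Hence $ewc_1\cdots c_n\in L(S_*^H)$ iff $w\in L_m(F_i)$ for every $i$. By Theorem VI.1, a fortified supervisor exists iff $\bigcap_i L_m(F_i)=\varnothing$. \hfill $\blacksquare$

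\end{document}
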